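# ON THE RECOVERY OF A FINITE PROBABILITY DISTRIBUTION FROM THE MEANS OF ITS SUCCESSIVE TRANSFORMS, WITH APPLICATION TO THE OPTIMUM GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

Akaike [1] reduced the optimum gradient method, that is, steepest descent with exact line search on a quadratic, to the iteration of a transformation $T$ which reweights a distribution by the squared distance from its mean. The successive means are the reciprocals of the step lengths $\gamma_k$, which he plots in his numerical example. We ask the inverse question: *given the step lengths and nothing else, can one tell the eigenvalues of the matrix?*

We prove that one can, unless $\gamma_{k+2}=\gamma_k$ holds exactly from some $k$ on. Outside this case the infinite sequence of step lengths determines every eigenvalue present in the gradient after the first step, together with its relative weight. The order of the matrix need not be known (Theorems 2 and 5). The excluded case is described completely (Theorem 3). It always occurs with two distinct eigenvalues, and occurs only for a null set of starting points with three or more.

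For finite sequences the answer is different (Theorem 4). Any finite list of positive numbers is the beginning of a sequence of step lengths, and any finite set of positive eigenvalues may be prescribed at the same time. If there are known to be at most $n$ distinct eigenvalues, however, a number of steps depending only on $n$ determines all the later steps.

Earlier work, including [1], [3], [10], [11] and [13], mainly concerns the direct problem of finding the limiting behavior. As far as we know, the spectral quantity previously recovered from the step lengths alone is the sum of the extreme eigenvalues, which is $\lim(\gamma_k^{-1}+\gamma_{k+1}^{-1})$; see [1], [4], [10]. More is available if the gradients are also observed. Their norms give the variances of the successive distributions [11], hence all moments, and their inner products give Ritz values [5]. The step lengths supply only every second moment condition (Lemma 1), and the excluded case shows that this can be too little.

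Our proof runs the iteration backwards. Each distribution has several predecessors, whose variances add up to its own. Using the finiteness theorem for unit equations, we show that, outside the excluded case, an algebraic relation valid along a forward sequence persists along backward sequences which keep branching. On one of these the variance tends to zero, and there the relation can be examined directly. Taking the Zariski closure of an orbit and applying Diophantine finiteness theorems to orbits are familiar devices of arithmetic dynamics [2], [12].

All results concern finitely many eigenvalues and exact arithmetic. We prove uniqueness, and make no claim about numerically stable recovery.

## § 1. The means of the successive transforms.

By a *distribution* we mean a probability distribution on the real line carried by finitely many atoms, at least two in number. We write $P(\lambda)$ for the mass at $\lambda$, and $\langle P,g\rangle=\sum_\lambda P(\lambda)g(\lambda)$; the latter notation is also used for signed measures. Put

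$$m(P)=\langle P,\lambda\rangle,\qquad v(P)=\langle P,(\lambda-m(P))^2\rangle,\qquad (TP)(\lambda)=\frac{(\lambda-m(P))^2P(\lambda)}{v(P)},$$

and $m_k(P)=m(T^kP)$. We use two results of [1].

(A) $TP$ is again a distribution, and $v(TP)\ge v(P)$ ([1], Lemma 2).

(B) The sequences $T^{2k}P$ and $T^{2k+1}P$ converge ([1], Theorem 1).

The only atom that $T$ can remove is one situated at the mean. In particular the extreme atoms are never removed.

We call $P$ *exceptional* if $m_{k+2}(P)=m_k(P)$ for all large $k$. By (B), this holds if and only if the $m_k(P)$ take finitely many values. Every two-point distribution is exceptional, because $T$ interchanges its two probabilities.

LEMMA 1. *Let $\mu_0,\dots,\mu_{N-1}$ be real, and put $\pi_k(\lambda)=\prod_{j<k}(\lambda-\mu_j)$. A distribution $P$ has $m_k(P)=\mu_k$ for all $k<N$ if and only if*

$$\langle P,\pi_k\pi_{k+1}\rangle=0\qquad(0\le k<N).\tag{1}$$

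PROOF. If the first $k$ means are $\mu_0,\dots,\mu_{k-1}$, then $T^kP$ is a positive multiple of $\pi_k^2P$. Its mean is $\mu_k$ exactly when $\langle P,\pi_k^2(\lambda-\mu_k)\rangle=0$. The lemma follows by induction. ∎

For the next five lemmas we fix a set $S$ of $n\ge3$ real numbers, and denote by $\Delta$ the set of distributions whose atoms are exactly the points of $S$. The formulas for $m$ and $v$ also make sense for complex vectors $W$ on $S$ with $\sum W(\lambda)=1$, and so does that for $T$ when $v(W)\ne0$.

LEMMA 2. *For $P\in\Delta$ the equation $TW=P$ has exactly $n-1$ complex solutions, and all belong to $\Delta$. Their means are the zeros of $G(z)=\sum_\lambda P(\lambda)/(z-\lambda)$, and*

$$\sum_{TW=P}v(W)=v(P).\tag{2}$$

Note. Identity (2) sharpens the inequality in (A): the gain in variance is the sum of the variances of the other predecessors. The equation $G(z)=0$ is a secular equation of the usual kind [6].

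PROOF. Suppose $TW=P$, and put $z=m(W)$. Then $z\notin S$ and

$$W(\lambda)=v(W)P(\lambda)/(\lambda-z)^2.$$

The relation $\langle W,\lambda-z\rangle=0$ gives $G(z)=0$. Now $G$ has a zero between each two consecutive points of $S$, and it has no others, since its numerator has degree $n-1$. Thus $z$ is real. The condition $\sum W(\lambda)=1$ gives $1/v(W)=-G'(z)>0$, so $W\in\Delta$. Conversely, these formulas produce a solution from each zero of $G$.

At infinity we have $1/G(z)=z-m(P)-v(P)/z+O(z^{-2})$. The residue of $1/G$ at $m(W)$ is $-v(W)$. Summing the residues gives (2). ∎

A sequence $W_0,W_1,\dots$ in $\Delta$ with $TW_{k+1}=W_k$ will be called a *backward sequence*. To study its arithmetic we need the following two theorems. Let $B$ be an integral domain of characteristic zero which is finitely generated as a ring.

(C) The integral closure of $B$ in its field of fractions is finitely generated as a ring (Nagata [9], § 36).

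(D) There are only finitely many units $u$ of $B$ for which $1-u$ is also a unit (Lang [8]).

LEMMA 3. *If all the probabilities of a backward sequence lie in one field finitely generated over $\mathbb Q$, then the means $m(W_k)$ take only finitely many values.*

PROOF. Enlarge the field so that it contains $S$, and call it $E$. Choose a finitely generated ring $B_0$ with field of fractions $E$ which contains $S$ and all the numbers

$$(\lambda-\lambda')^{-1},\qquad W_0(\lambda)/W_0(\lambda')\qquad(\lambda\ne\lambda'\text{ in }S).$$

Its integral closure $B$ is finitely generated by (C), and is the intersection of the valuation rings of $E$ containing $B_0$.

Let $\nu$ be a valuation of $E$ which is non-negative on $B_0$. Suppose that $\nu(W_k(\lambda))$ is independent of $\lambda\in S$, as it is for $k=0$. By Lemma 2 the number $z=m(W_{k+1})$ satisfies

$$\sum_\lambda \frac{W_k(\lambda)}{z-\lambda}=0 .$$

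If $\nu(z)<0$, all the $\nu(z-\lambda)$ equal $\nu(z)$. If $\nu(z)\ge0$, they are non-negative, and at most one is positive because the differences $\lambda-\lambda'$ are units. If one were positive, the corresponding term of the sum would have smaller valuation than every other term, and the sum could not vanish.

In both cases, therefore, $\nu(z-\lambda)$ is independent of $\lambda$. So is $\nu(W_{k+1}(\lambda))$, since $W_{k+1}$ is proportional to $W_k/(\lambda-z)^2$. By induction this holds for all $k$.

Take three distinct points $\lambda_1,\lambda_2,\lambda_3$ of $S$. For each $z=m(W_k)$ with $k\ge1$, the numbers

$$u=\frac{(z-\lambda_1)(\lambda_2-\lambda_3)}{(z-\lambda_3)(\lambda_2-\lambda_1)},\qquad 1-u=\frac{(z-\lambda_2)(\lambda_3-\lambda_1)}{(z-\lambda_3)(\lambda_2-\lambda_1)}$$

have valuation zero for every such $\nu$, and hence are units of $B$. Since $u$ determines $z$, the lemma follows from (D). ∎

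LEMMA 4. *Let $R$ be non-exceptional, with $T^kR\in\Delta$ for all $k\ge0$. Let $\Phi$ be a real polynomial in the probabilities such that $\Phi(T^kR)=0$ for all $k\ge0$. Then there are a positive integer $r$ and a backward sequence such that $\Phi(W_k)=0$ and*

$$v(W_{k+r})\le\tfrac12v(W_k)\qquad\text{for all }k\ge0.\tag{3}$$

PROOF. We first find an irreducible algebraic set on which a power of $T$ acts. In the complex hyperplane $\sum W(\lambda)=1$, the Zariski closures of the tails $\{T^kR:k\ge K\}$ decrease as $K$ increases. From some $K$ on they all equal one set $X$. Let $Y_0,\dots,Y_{p-1}$ be its irreducible components.

The points of a tail lying in $Y_i$ are dense in $Y_i$, and $T$ is regular at them. The closures of the images $T(Y_i)$ are therefore $p$ irreducible subsets of $X$. Their union contains a tail and so equals $X$. Hence they are the components again, and $T$ permutes the components.

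The cycle of a component containing $T^KR$ contains a whole tail, so there is only one cycle. We may thus number the components so that $T^kR\in Y_{k\bmod p}$ for $k\ge K$. Every tail of the subsequence with $k\equiv i\pmod p$ is dense in $Y_i$, since the other subsequences lie in the other components.

As $R$ is not exceptional, the means take infinitely many values on one of these subsequences. Let $Y$ be its component, and put $d=\dim Y$. Then $\phi=T^p$ is a dominant rational map of $Y$ to itself.

Let $F\subset\mathbb R$ be the field generated by $S$, the probabilities of $R$ and the coefficients of $\Phi$. Being the closure of a set of $F$-rational points, $Y$ is defined over $F$. Call $W\in Y$ *generic* if $F(W)$ has transcendence degree $d$ over $F$. Equivalently, every polynomial over $F$ which vanishes at $W$ vanishes on $Y$. We need three properties of generic points.

a) If $W$ is generic, then all $T^jW$ are defined and satisfy $\Phi(T^jW)=0$, because this is true at a dense set of points of $Y$. Also $\phi(W)$ is generic, since $\phi$ is dominant.

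b) The degree $e=[F(W):F(\phi(W))]$ is finite and is the same for all generic $W$. Each generic $W$ has $e$ distinct generic preimages under $\phi$. Indeed, the $F$-isomorphism $F(\phi(W))\to F(W)$ sending $\phi(W)$ to $W$ has $e$ extensions to embeddings $F(W)\to\mathbb C$, and we take the images of $W$ under these.

c) There is a generic point in $\Delta$. To see this, choose a point of the dense subsequence at which $Y$ is non-singular. Near it $Y$ is the graph of analytic functions of $d$ of the coordinates, which are real for real arguments. Give these $d$ coordinates nearby real values that are algebraically independent over the countable field $F$.

Start from a generic $W_0\in\Delta$, and choose generic preimages $W_p,W_{2p},\dots$ successively. Fill in the intermediate terms by applying $T$. By Lemma 2 all terms lie in $\Delta$, so we have a backward sequence, and by a) it satisfies $\Phi(W_k)=0$.

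Suppose $e=1$. Then all its probabilities lie in $F(W_0)$, and Lemma 3 gives $m(W_{ip})=m(W_{jp})$ for some $i<j$. The identity $m\circ\phi^{j-i}=m$ holds at the generic point $W_{jp}$, and hence on $Y$. The means are then periodic on the chosen subsequence, contrary to its choice.

Thus $e\ge2$. By (2), applied $p$ times, the variances of all solutions of $T^pW'=W$ add up to $v(W)$ whenever $W\in\Delta$. Of two distinct generic preimages, one therefore has variance at most $v(W)/2$. If we always choose such a preimage, then by (A) we obtain (3) with $r=2p$. ∎

We now examine a backward sequence satisfying (3). Put $z_k=m(W_k)$ and $s_k=v(W_k)$. Let $a_k$ be a point of $S$ nearest to $z_k$, and write $z_k=a_k+\varepsilon_k$. We shall be concerned with real functions $f$ on $S$ such that

$$\langle W_k,(\lambda-z_k)f\rangle=0\qquad\text{for all }k.\tag{4}$$

LEMMA 5. *Under (3) the following hold as $k\to\infty$.*

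i) *Eventually $a_k\ne a_{k-1}$, and $\varepsilon_k\sim s_k/(a_{k-1}-a_k)$.*

ii) *The ratio $\varepsilon_{k+1}/\varepsilon_k$ is $-1+o(1)$ when $a_{k+1}=a_{k-1}$, and is $o(1)$ otherwise. The second case occurs at least once among any $r$ consecutive large indices.*

iii) *If $f$ satisfies (4), then $f(a_k)$ is eventually constant.*

PROOF. We have $s_k\to0$ and

$$(\lambda-z_k)^2W_k(\lambda)=s_kW_{k-1}(\lambda).\tag{5}$$

The points $\lambda\ne a_k$ stay at a distance bounded below from $z_k$, so they have $W_k(\lambda)=O(s_k)$. Hence $W_k(a_k)\to1$ and $\varepsilon_k=O(s_k)$. Taking $\lambda=a_k$ in (5) gives $W_{k-1}(a_k)=O(s_k)$, so eventually $a_k\ne a_{k-1}$.

For any function $f$, formula (5) now yields

$$\langle W_k,(\lambda-z_k)f\rangle=-\varepsilon_kf(a_k)W_k(a_k)+s_k\left\{\frac{f(a_{k-1})}{a_{k-1}-a_k}+o(1)\right\}.$$

For $f=1$ the left side is zero, which proves i). If $f$ satisfies (4), the same formula and i) give $f(a_k)-f(a_{k-1})\to0$. Since $S$ is finite, iii) follows.

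Finally, apply (5) with $\lambda=a_{k+1}$ at the indices $k+1$ and $k$. Using i), we find

$$W_k(a_{k+1})\sim\frac{s_{k+1}}{(a_{k+1}-a_k)^2},\qquad W_k(a_{k+1})\sim\frac{s_kW_{k-1}(a_{k+1})}{(a_{k+1}-a_k)^2}.$$

Thus $s_{k+1}/s_k\sim W_{k-1}(a_{k+1})$. This is $1+o(1)$ if $a_{k+1}=a_{k-1}$, and $o(1)$ otherwise. Together with i), this gives the assertion about $\varepsilon_{k+1}/\varepsilon_k$. By (3), the first case cannot occur at $r$ consecutive large indices. ∎

LEMMA 6. *Under (3), every function $f$ satisfying (4) is constant on $S$.*

PROOF. Subtracting a constant from $f$ does not affect (4). By Lemma 5 iii) we may therefore suppose that $f(a_k)=0$ for all large $k$. Assume that $J=\{\lambda\in S:f(\lambda)\ne0\}$ has $q\ge1$ points, and put $L=(q+1)(r+q)$.

For large $k$, read the terms $W_k,W_{k-1},\dots$ in forward order, and put

$$b_j=a_{k-j},\qquad \eta_j=\varepsilon_{k-j}\qquad(0\le j\le L+1).$$

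Let $\tau$ be the signed measure $fW_k$ on $J$, scaled so that $\max|\tau(\lambda)|=1$. Let $k\to\infty$ along a subsequence on which the $b_j$ are fixed and $\tau$ converges to some $\tau^*\ne0$. None of the $b_j$ lies in $J$.

By Lemma 5 ii), for $1\le j\le L$ the ratio $\eta_{j-1}/\eta_j$ tends to $-1$ or to $0$. In the latter case call $j$ a *break*. Any $r$ consecutive indices in this range contain a break. Also $\eta_i=O(\eta_j)$ whenever $i\le j$.

Relation (4) at the index $k-j$ reads

$$\Big\langle\tau,\ (\lambda-b_j-\eta_j)\prod_{i<j}(\lambda-b_i-\eta_i)^2\Big\rangle=0.$$

Put $\rho_j=(\lambda-b_j)\prod_{i<j}(\lambda-b_i)^2$. Expansion to first order gives

$$\langle\tau,\rho_j\rangle=\eta_j\Big\langle\tau,\frac{\rho_j}{\lambda-b_j}\Big\rangle+2\sum_{i<j}\eta_i\Big\langle\tau,\frac{\rho_j}{\lambda-b_i}\Big\rangle+O(\eta_j^2).\tag{6}$$

In particular, $\langle\tau,\rho_j\rangle=O(\eta_j)$ and $\langle\tau^*,\rho_j\rangle=0$.

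Regard the $\rho_j$ as functions on $J$. There are at most $q$ indices $j$ for which $\rho_j$ is not a linear combination of its predecessors. Divide $1,\dots,L$ into $q+1$ runs of $r+q$ consecutive indices. One run contains no such index, and among its first $r$ members there is a break $j_0$.

For $j_0\le j<j_0+q$, the function $\rho_j$ is then a combination of $\rho_0,\dots,\rho_{j_0-1}$ on $J$, with coefficients independent of $k$. Hence

$$\langle\tau,\rho_j\rangle=O(\eta_{j_0-1})=o(\eta_j).$$

For such $j$, let $j'\ge j_0$ be the last break not exceeding $j$. The ratio $\eta_i/\eta_j$ tends to $(-1)^{j-i}$ for $j'\le i\le j$, and to $0$ for $i<j'$. Dividing (6) by $\eta_j$ and passing to the limit, we obtain $\langle\tau^*,\sigma_j\rangle=0$, where

$$\sigma_j=\frac{\rho_j}{\lambda-b_j}+2\sum_{j'\le i<j}(-1)^{j-i}\frac{\rho_j}{\lambda-b_i}.$$

Both $\rho_j$ and $\sigma_j$ are divisible by $\omega=\prod_{i<j_0}(\lambda-b_i)^2$. The quotient $\rho_j/\omega$ has degree $2(j-j_0)+1$. The quotient $\sigma_j/\omega$ has degree exactly $2(j-j_0)$, because the coefficient of that power is an odd integer.

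Thus $\omega\tau^*$ annihilates a polynomial of each degree below $2q$, and hence all polynomials of degree below $2q$. Since it is carried by $q$ points, it is zero. But $\omega$ has no zero in $J$, so $\tau^*=0$, a contradiction. ∎

Apply Lemma 4 to the polynomial $\Phi(W)=\langle W,(\lambda-m(W))f\rangle$, and Lemma 6 to the resulting backward sequence. We arrive at the following.

THEOREM 1. *Let $R$ be a non-exceptional distribution such that all $T^kR$ have the same set $S$ of atoms. If $f$ is a real function on $S$, and $f(\lambda)$ is uncorrelated with $\lambda$ under every $T^kR$, then $f$ is constant.*

From this we derive the main result.

THEOREM 2. *Let $P$ and $Q$ be distributions with any finite numbers of atoms, and suppose that $P$ is not exceptional. If $m_k(P)=m_k(Q)$ for all $k\ge0$, then $TP=TQ$. Equivalently, $P$ and $Q$ are proportional away from their common mean.*

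Note. The remaining ambiguity cannot be removed, since adding mass at $m(P)$ and normalizing changes neither $m(P)$ nor $TP$. An atom removed at any later step is still determined.

PROOF. Write $m_k$ for the common means, and form the $\pi_k$ from them. The conditions (1) are linear, so $R=(P+Q)/2$ has the same means. The sets of atoms of $T^kR$ decrease, and equal a fixed set $S$ for all $k\ge K$, where we take $K\ge1$.

Put $f=P/R$ on $S$. For $k\ge K$, the covariance of $f(\lambda)$ and $\lambda$ under $T^kR$ is a multiple of $\langle P,\pi_k\pi_{k+1}\rangle=0$. By Theorem 1, $f$ is constant. Hence $\pi_K^2P$ and $\pi_K^2Q$ are both multiples of $\pi_K^2R$, and $T^KP=T^KQ$.

It remains to descend from $K$ to $1$. Suppose $T^{k+1}P=T^{k+1}Q$ with $k\ge1$. Then

$$\frac{T^kP}{v(T^kP)}-\frac{T^kQ}{v(T^kQ)}$$

consists of a single mass $\beta$ at $m_k$. Neither $T^kP$ nor $T^kQ$ has an atom at $m_{k-1}$, and under each of them $1/(\lambda-m_{k-1})$ has expectation zero. If $m_k=m_{k-1}$, the first fact gives $\beta=0$; otherwise the second does. Thus $T^kP$ and $T^kQ$ are proportional, and therefore equal. ∎

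We next describe the exceptional case. Call a distribution *balanced* if it is a mixture of two-point distributions which all have the same mean and the same midpoint.

THEOREM 3. *The following conditions on a distribution $P$ are equivalent.*

i) *$P$ is exceptional.*

ii) *Some $T^KP$ is balanced.*

iii) *There is a distribution $Q$ with $m_k(Q)=m_k(P)$ for all large $k$, but $T^kQ\ne T^kP$ for every $k$.*

PROOF. Assume i). Choose $K$ so that from $K$ on the means have period two and no atom is removed. Translate the line so that $m_K=c$ and $m_{K+1}=-c$. Lemma 1 gives

$$\langle T^KP,(\lambda-c)(\lambda^2-c^2)^j\rangle=0\qquad(j\ge0).$$

By interpolation, $\langle T^KP,(\lambda-c)\psi(\lambda^2)\rangle=0$ for every function $\psi$. Thus each non-zero restriction of $T^KP$ to a set $\{y,-y\}$ has, after normalization, mean $c$. Since $c$ is not an atom, each such restriction has two atoms. This proves ii).

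Assume ii), with midpoint $h$ and mean $h+c$. Since the two-point components have a common mean, $T^{K+1}P$ is a mixture of their transforms. It is therefore balanced, with mean $h-c$. Hence $m_k(P)=h+(-1)^{k-K}c$ for $k\ge K$. Choose $y>|c|$ so that $h+y$ is not an atom of $P$. The distribution $Q$ on $\{h-y,h+y\}$ with mean $h+(-1)^Kc$ satisfies iii).

Finally, iii) implies i) by Theorem 2, applied to $T^KP$ and $T^KQ$ with $K$ large. ∎

Note. Let $S=\{\lambda_1<\dots<\lambda_n\}$ with $n\ge3$. If $P\in\Delta$ is exceptional, then some $W=T^KP$ satisfies

$$(\lambda_1-m(W))W(\lambda_1)+(\lambda_n-m(W))W(\lambda_n)=0.$$

This is not an identity. Its left side equals $-\sum_{1<i<n}(\lambda_i-m(W))W(\lambda_i)$, which is negative when $W\in\Delta$ has $m(W)<\lambda_2$. By Lemma 2, $T^K\Delta$ contains $\Delta$, so the equation is not an identity in $P$ either. The exceptional members of $\Delta$ therefore lie in countably many proper algebraic subsets, and form a null set.

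We turn to the case in which only finitely many means are given.

THEOREM 4. i) *Let $U\subset\mathbb R$ be open, let $\mu_0,\dots,\mu_{N-1}\in U$, and let $E\subset U$ be a finite set of at least two points. There is a distribution $P$ on $U$ with at most $|E|+N$ atoms, including all points of $E$, such that $m_k(P)=\mu_k$ for $k<N$.*

ii) *For each $n$ there is a number $N(n)$ such that two distributions with at most $n$ atoms have all their means equal as soon as their first $N(n)$ means are equal.*

iii) *Let $n\ge3$. For almost every distribution with $n$ atoms, only finitely many distributions with at most $n$ atoms share its first $2n-1$ means, whereas infinitely many share its first $2n-2$. Here "almost every" refers to Lebesgue measure on the atoms and probabilities together.*

PROOF. i) Put $g(\lambda)=(\pi_k(\lambda)\pi_{k+1}(\lambda))_{k<N}\in\mathbb R^N$. We claim that the convex cone generated by $g(U)$ is all of $\mathbb R^N$. Otherwise some non-trivial combination $\sum\alpha_k\pi_k\pi_{k+1}$ is non-negative on $U$. If $l$ is the least index with $\alpha_l\ne0$, this combination has the form

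$$\pi_l^2\,(\lambda-\mu_l)\{\alpha_l+O(\lambda-\mu_l)\}.$$

It changes sign at $\mu_l$, which proves the claim.

By Carathéodory's theorem, $-\sum_{\lambda\in E}g(\lambda)$ is a non-negative combination of at most $N$ vectors of $g(U)$. Place the corresponding masses on $U$, add unit masses on $E$, and normalize. The result satisfies (1).

ii) Represent a distribution by $n$ points $\lambda_i$ and $n$ weights $w_i\ge0$. The unnormalized recursion

$$w_i\longmapsto w_i\Big(\lambda_i\sum_jw_j-\sum_j\lambda_jw_j\Big)^2$$

expresses $m_k$ as a quotient $B_k/C_k$ of polynomials, with $C_k>0$ at every distribution. By Hilbert's basis theorem, finitely many of the polynomials $B_k(P)C_k(Q)-B_k(Q)C_k(P)$ generate the ideal of them all.

iii) The distributions with $n$ atoms form an open set $\Omega\subset\mathbb R^{2n-1}$, on which the $m_k$ are rational functions. By the preceding Note, the non-exceptional distributions whose mean is not an atom have full measure in $\Omega$. By ii) and Theorem 2, the map $(m_0,\dots,m_{N(n)-1})$ is injective on this subset.

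Suppose that for some $d\le2n-2$ the function $m_d$ is algebraic over $\mathbb R(m_0,\dots,m_{d-1})$. The map $T$ is dominant by Lemma 2, so we may compose this relation with the powers of $T$. It follows that every $m_k$ is algebraic over that field.

The above map then has rank less than $2n-1$. On an open set where its rank is constant, it is independent of one of a suitable system of local coordinates. By Fubini's theorem it cannot be injective on a set of full measure, a contradiction.

Hence the components of $\Psi=(m_0,\dots,m_{2n-2})$ are algebraically independent, and its Jacobian is non-zero almost everywhere. Through each point with non-zero Jacobian passes a curve on which the first $2n-2$ means are constant.

Finally, $\Psi$ is a semi-algebraic map on the set of all distributions with at most $n$ atoms, which has dimension $2n-1$. The values which it takes infinitely often therefore form a set of dimension at most $2n-2$. The preimage of this set in $\Omega$ is null, since the Jacobian is non-zero almost everywhere. ∎

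Note. Part i) is similar in spirit to the prescription of GMRES convergence curves in [7]. Part iii) and Theorem 2 give $N(n)\ge2n-1$ for $n\ge3$. Our proof gives no explicit upper bound for $N(n)$.

## § 2. Application to the optimum gradient method.

Let $A$ be a real non-singular matrix and $M$ a positive definite symmetric matrix, and put $H=A'MA$. The optimum gradient method for minimizing $(Ax-b,M(Ax-b))$ is

$$\zeta_k=A'M(Ax_k-b),\qquad \gamma_k=\frac{(\zeta_k,\zeta_k)}{(\zeta_k,H\zeta_k)},\qquad x_{k+1}=x_k-\gamma_k\zeta_k.$$

Every positive definite symmetric $H$ arises in this way. We assume that $\zeta_0$ is neither zero nor an eigenvector of $H$, since otherwise the solution is reached in at most one step.

Let $P^{(k)}(\lambda)$ be the squared length of the projection of $\zeta_k/\|\zeta_k\|$ on the eigenspace of $H$ belonging to $\lambda$. We say that $\lambda$ is *present* in $\zeta_k$ if $P^{(k)}(\lambda)>0$. From $\zeta_{k+1}=(I-\gamma_kH)\zeta_k$ we obtain the relations of [1],

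$$\gamma_k^{-1}=m(P^{(k)}),\qquad P^{(k+1)}=TP^{(k)}.\tag{7}$$

THEOREM 5. i) *Suppose that two runs of the method, with matrices $H$ and $\tilde H$ of any finite orders, have the same step lengths $\gamma_0,\gamma_1,\dots$, and that $\gamma_{k+2}\ne\gamma_k$ for infinitely many $k$. Then the same eigenvalues are present in $\zeta_1$ and $\tilde\zeta_1$, with the same relative weights. Moreover, there are a constant $\alpha>0$ and an isometry $V$ between the Krylov spaces of $\zeta_1$ and $\tilde\zeta_1$ such that*

$$VH=\tilde HV,\qquad \tilde\zeta_k=\alpha V\zeta_k\quad(k\ge1).$$

ii) *If $H$ has at least three distinct eigenvalues, then for almost every $x_0$ we have $\gamma_{k+2}\ne\gamma_k$ for infinitely many $k$, and all eigenvalues of $H$ are present in $\zeta_1$.*

PROOF. By (7) and Theorem 2, $P^{(1)}=\tilde P^{(1)}$. The assignment

$$V:\ g(H)\zeta_1/\|\zeta_1\|\longmapsto g(\tilde H)\tilde\zeta_1/\|\tilde\zeta_1\|,$$

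where $g$ is any real polynomial, is well defined and isometric, since both sides have squared length $\langle P^{(1)},g^2\rangle$. It intertwines $H$ and $\tilde H$. As the step lengths agree, i) follows with $\alpha=\|\tilde\zeta_1\|/\|\zeta_1\|$.

For ii), let $S$ be the set of eigenvalues of $H$. The map $x_0\mapsto P^{(0)}$ is rational, and its image contains $\Delta$, so the preimage of a proper algebraic subset is null. Apply this to the sets in the Note after Theorem 3, and to the sets $P(\lambda)=0$ and $m(P)=\lambda$ for $\lambda\in S$. ∎

Note. Under the condition in i), the numbers $\gamma_K,\gamma_{K+1},\dots$ already determine $P^{(K+1)}$, however large $K$ is. An intermediate eigenvalue that is never removed thus remains identifiable from every tail of the sequence, although its weight tends to zero by Theorem 2 of [1]. Multiplicities cannot be detected, as they do not enter (7).

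*Finitely many steps.*

Take $U=(0,\infty)$ in Theorem 4 i). Any $N$ positive numbers are then the first step lengths of some run, in which any prescribed finite set of positive eigenvalues is present in $\zeta_0$. In particular, finitely many step lengths never bound the condition number from above if the order of the matrix is unrestricted.

If both matrices have at most $n$ distinct eigenvalues, Theorem 4 ii) shows that in Theorem 5 i) only the first $N(n)$ step lengths need be assumed equal.

*Numerical example.*

The following runs illustrate the exceptional case. Each initial distribution is balanced, with mean $3$ and midpoint $4$.

| $H$ | $\zeta_0$ | step lengths | limiting ratio of successive values of the error function |
|---|---|---|---|
| $\mathrm{diag}(2,6)$ | $(\sqrt3,1)$ | $\frac13,\frac15,\frac13,\frac15,\dots$ | $1/5$ |
| $\mathrm{diag}(1,7)$ | $(\sqrt2,1)$ | $\frac13,\frac15,\frac13,\frac15,\dots$ | $8/15$ |
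| $\mathrm{diag}(1,2,6,7)$ | $(\sqrt2,\sqrt3,1,1)$ | $\frac13,\frac15,\frac13,\frac15,\dots$ | $8/15$ |

In the last run the weights are successively proportional to $(2,3,1,1)$, $(8,3,9,16)$ and $(128,27,9,64)$, with means $3$, $5$ and $3$. Here the step lengths determine neither the eigenvalues, nor their number, nor the rate of convergence.

For the matrix of order six in [1], the extreme eigenvalues have sum $0.50092140$, while two different intermediate eigenvalues have sum at most $0.43536762$. A balanced distribution containing both extremes can therefore contain no other eigenvalue. Consider any run without acceleration in which all six eigenvalues are present at the start and no $\gamma_k^{-1}$ coincides with one of them. By Theorems 3 and 5, its step lengths determine all six eigenvalues and their initial weights.
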